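# REMOVING THE MODE OF THE HELLINGER DISCRIMINATION UNDER A DIRICHLET PROCESS: A SHARP CONSISTENCY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The purpose of this work is to determine how far two aims of Ngom and Emilion [13] can be met together: a consistent posterior for the Hellinger discrimination $H$ from a null distribution $D$, and a prior for $H$ with no mode away from zero. Let $D$ be discrete, with infinitely many masses $d_1\ge d_2\ge\cdots>0$. We show that no Dirichlet process meets the second aim. We then reweight the Dirichlet process centred at $D$ by a function of $H$, bounded outside each neighbourhood of zero, so that $H$ has a positive nonincreasing density. Such a prior $\Pi$ is consistent in probability at every distribution on the support of $D$ if and only if
$$\frac{-\log \Pi(H\le d_i)}{\sqrt i\,\log i}\longrightarrow\infty .$$
This reweighting can therefore meet both aims for a Poisson null. For $d_i\propto\exp(-i^\beta)$ it can do so exactly when $\beta>1/2$.

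*Key words and phrases.* Dirichlet process, Hellinger discrimination, goodness of fit, small ball probability, posterior consistency.

## 1. Introduction

A Bayesian can assess a model by embedding it in a larger one and reporting the posterior distribution of its distance from the truth. This approach is due to Carota, Parmigiani and Polson [2] and was developed by Viele [15]. Ngom and Emilion [13] apply it with the Hellinger discrimination $H$ and a Dirichlet process on the integers. Their Theorem 4.2 gives consistency under summability conditions. Their Section 5.2 asks for a prior under which $H$ has no mode away from zero, so that a posterior mode can be attributed to the data. To this end they centre the process at the null and increase its concentration parameter.

For the Dirichlet process itself the summability conditions are unnecessary, since Freedman [4] proved consistency at every distribution on the integers. Our goal is to find out whether this survives removal of the mode.

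Increasing the concentration does not remove it. For every Dirichlet process and every null with infinite support, the density of $H$ vanishes at zero faster than any power. We obtain the exact logarithmic asymptotics of the small ball probability under regular variation. The closest estimates that we know are lower bounds with unspecified constants, such as [6, Lemma 10] for finite Dirichlet vectors and the Wasserstein bounds of Nguyen [14].

The direct remedy is to change the law of $H$ while keeping the conditional law of the process given $H$. This is a marginally specified prior in the sense of Kessler, Hoff and Dunson [8]. Our main theorem is a necessary and sufficient condition for such a prior to be consistent everywhere, when the process is centred at the null and the weight is unbounded only at zero.

The closest earlier work is that of Freedman and Diaconis [5], who showed that mixing a tail-free prior with a point mass can destroy consistency. Our counterexample uses their idea of letting rare observations outweigh the rest of the sample. Absence of ties also drives an example of Linero [11] with a random concentration parameter. The priors considered here have no point mass, and we find the exact amount of mass near the null at which consistency is lost. General sufficient conditions for consistency are given in [9, 10]. Our proof rests instead on estimates for the Dirichlet process conditioned on a small Hellinger ball.

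Section 2 describes the method. Section 3 studies $H$ under a Dirichlet process. Section 4 contains the consistency theorem, Section 5 applies it to examples, and Section 6 discusses extensions.

## 2. Method

The sample space is the support of $D$, assumed countably infinite. We label it $1,2,\dots$ so that $d_1\ge d_2\ge\cdots>0$. All distributions are on this space. Put
$$\tau_x=\sum_{i>x}d_i,\qquad k(\varepsilon)=\#\{i:d_i\ge\varepsilon\}.$$
As in [13], the Hellinger discrimination is
$$H(P,Q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .$$
Its square root is a metric, and $H(P,Q)\le\|P-Q\|_1$. The letter $H$ alone denotes $H(P,D)$, which lies in $[0,2)$.

Write $\mathrm{Dir}(\alpha Q)$ for the Dirichlet process with concentration $\alpha>0$ and base distribution $Q$. We assume that every $q_i$ is positive, since otherwise $H$ is bounded away from zero.

**Definition 2.1.** A *mode-free version* of $\mathrm{Dir}(\alpha Q)$ is a probability measure
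$$\Pi(dP)=w(H)\,\mathrm{Dir}(\alpha Q)(dP)$$
such that

1. under $\Pi$, the variable $H$ has a positive nonincreasing density $g$ on $(0,2)$;
2. $w$ is bounded on $[\eta,2)$ for every $\eta>0$.

The second condition confines large increases of prior mass to the vicinity of the null. The function $G(t)=\Pi(H\le t)$ is continuous and concave on $[0,\infty)$, with $G(0)=0$ and $G(2)=1$. Hence
$$G(t)\ge t/2\quad(t\le2),\qquad G\Big(\sum_i t_i\Big)\le\sum_iG(t_i).\tag{1}$$

Let $X_1,\dots,X_n$ be i.i.d. from $P_0=(p_{0i})$, with counts $N_i$, and let $\Pi_n$ be the posterior. We call $\Pi$ *consistent at $P_0$* if, for every $\varepsilon>0$,
$$\Pi_n\{P:H(P,P_0)>\varepsilon\}\to0\quad\text{in probability}.$$
By the triangle inequality, the posterior of $\inf_\theta H(P,D_\theta)$ then concentrates at $\inf_\theta H(P_0,D_\theta)$, for every family $(D_\theta)$.

## 3. Dirichlet Processes

We use $\Pr$ and $E$ for $P\sim\mathrm{Dir}(\alpha Q)$, and $\mathbb P_0$ and $\mathbb E_0$ for the data. Put $a_i=\alpha q_i$. The positive constants $c,C$ may change from line to line. The following facts are standard [3].

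* We have $p_i=Y_i/Y$, where the $Y_i\sim\mathrm{Gamma}(a_i,1)$ are independent and $Y=\sum_iY_i$ is independent of $P$.
* If a set $A$ is merged into one cell, the merged vector and $P(\cdot\mid A)$ are independent and Dirichlet, with the corresponding parameters.
* The posterior $\mathcal D_n$ is Dirichlet with parameters $a_i+N_i$. The likelihood $\Lambda_n=\prod_ip_i^{N_i}$ has prior mean $m_n=\prod_i a_i^{[N_i]}/\alpha^{[n]}$, where $a^{[r]}=a(a+1)\cdots(a+r-1)$.

We need two expressions for $H$. The first is
$$S:=\sum_i(\sqrt{Y_i}-\sqrt{d_i})^2=(\sqrt Y-1)^2+\sqrt Y\,H.\tag{2}$$
For the second, write $p_1=s\cos^2\phi$, $p_2=s\sin^2\phi$ and $\tan^2\phi_0=d_2/d_1$, with both angles in $(0,\pi/2)$. Then
$$H=2-2\sum_{i\ge3}\sqrt{p_id_i}-2\sqrt{s(d_1+d_2)}\,\cos(\phi-\phi_0).\tag{3}$$
The angle $\phi$ has a positive continuous density and is independent of $(s,p_3,p_4,\dots)$.

**Lemma 3.1.** Let $\xi\sim\mathrm{Gamma}(a,1)$ with $0<a\le\alpha$, let $d,v\in(0,1]$, and put $U=(\sqrt\xi-\sqrt d)^2$. With constants depending only on $\alpha$:

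(a) $\Pr(\xi\le v)\ge cv^a$, and hence $\Pr(U\le v)\ge cv^a$ if $d\le v$;

(b) $\Pr(U\le v)\ge c\,a\,v^a\sqrt{v/d}$ if $v\le d$;

(c) $\Pr(U\le v)\le Ca\sqrt{v/d}$ if $4v\le d$.

**Proof.** The density of $\sqrt\xi$ is $2as^{2a-1}e^{-s^2}/\Gamma(a+1)$, and $\Gamma(a+1)$ is bounded above and away from zero. Integrate over $[0,\sqrt v]$, over $[\sqrt d,\sqrt d+\sqrt v]$ and over $[\sqrt d-\sqrt v,\sqrt d+\sqrt v]$, respectively. □

Let $H'$ be the discrimination between $P$ and $D$ after $\{1,2,3\}$ has been merged into one cell.

**Lemma 3.2.** (a) $H$ has a density $f$ that is bounded away from zero on compact subsets of $(0,2)$.

(b) There is $h_1>0$ such that, for $0<h\le h_1$ and every measurable function $W\ge0$ of $(p_4,p_5,\dots)$,
$$f(h)\le C\Pr(H'\le h),\qquad E[W\mid H=h]\le C\,E[W\mid H'\le h].$$

**Proof.** (a) By (3), $H$ has a conditional density given $(s,p_3,\dots)$, and hence a density.

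On the convex set $\{p_1>0,\ p_2/p_1>d_2/d_1\}$, the continuous function $H$ has infimum $0$ and supremum $2$. It therefore takes any given value $h\in(0,2)$ at some $P^*$ in this set, and $\partial H/\partial\phi\ne0$ at $P^*$.

For $(s,p_3,\dots)$ in a small $\ell^1$-neighbourhood of its value at $P^*$, the map $\phi\mapsto H$ sends a fixed compact subinterval of $(0,\pi/2)$ over a fixed neighbourhood of $h$. Since $|\partial H/\partial\phi|\le2$, the conditional density is bounded below there. The $\ell^1$-neighbourhood has positive probability, which proves (a).

(b) Let $A=\{1,2,3\}$ and $H_A=H(P(\cdot\mid A),D(\cdot\mid A))$. Then
$$H=H'+\sqrt{P(A)D(A)}\;H_A,$$
and $H_A$ is independent of the merged vector.

The vector $\sqrt{P(\cdot\mid A)}$ has a smooth positive density on the open positive octant of the unit sphere in $\mathbb R^3$. The set $\{H_A\le v\}$ is a spherical cap of area $\pi v$ for small $v$. So the density of $H_A$ is bounded above and away from zero on some interval $[0,v_0]$.

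If $H'\le h$ and $h$ is small, then $P(A)\ge D(A)/4$. Thus the conditional density of $H$ at $h$, given the merged vector, lies between $c\mathbf 1\{H'\le h\}$ and $C\mathbf 1\{H'\le h\}$. Both claims follow. □

**Theorem 3.3.** For every $\alpha$, $Q$ and $r>0$, we have $f(\varepsilon)=O(\varepsilon^r)$ as $\varepsilon\to0$. In particular, no Dirichlet process gives $H$ a nonincreasing density.

Suppose also that $\log(1/d_i)$ is regularly varying with index $\beta>0$. Then, for every $\alpha$ and $Q$,
$$\liminf_{\varepsilon\to0}\frac{-\log\Pr(H\le\varepsilon)}{k(\varepsilon)\log(1/\varepsilon)}\ge\frac{\beta}{2\beta+2}.$$
If moreover $\log q_i/\log d_i\to\gamma\in[0,\infty)$, the ratio converges to $(\beta+2\gamma)/(2\beta+2)$. The lower bound is therefore attained by $q_i\propto i^{-2}$.

**Proof.** We have $\Pr(|\sqrt Y-1|\le\varepsilon)\ge c\varepsilon$. By (2) and independence, for small $\varepsilon$,
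$$\Pr(S\le\varepsilon/2)\le\Pr(H\le\varepsilon)\le C\varepsilon^{-1}\Pr(S\le2\varepsilon).$$
Lemma 3.1(c) then gives, for any $m\le k(8\varepsilon)$,
$$\Pr(H\le\varepsilon)\le C\varepsilon^{-1}\prod_{i\le m}Cq_i\sqrt{\varepsilon/d_i}.\tag{4}$$
Apply (4) to the merged process, with $m$ fixed and large. Lemma 3.2(b) gives the first assertion.

Now put $L=\log(1/\varepsilon)$. By the inversion theorem and Karamata's theorem [1, Chapter 1], $k=k(\varepsilon)$ is regularly varying in $L$ with index $1/\beta$, and
$$\sum_{i\le k}\log(1/d_i)\sim\frac{kL}{\beta+1}.\tag{5}$$
In particular $k(8\varepsilon)\sim k$. Taking $m=k(8\varepsilon)$ in (4) yields
$$-\log\Pr(H\le\varepsilon)\ge\sum_{i\le k(8\varepsilon)}\log\frac1{q_i}+\Big(\frac{\beta}{2\beta+2}+o(1)\Big)kL .$$
The sum is nonnegative, and it is $(\gamma/(\beta+1)+o(1))kL$ when $\gamma$ exists. This proves both lower bounds.

For the reverse inequality, fix $\zeta>0$ and put $v=\varepsilon^{1+\zeta}$. Since $\sum_i d_i^s<\infty$ for all $s>0$, we have $\tau_{k(v)}=o(\varepsilon)$ and $vk(v)=o(\varepsilon)$. For small $\varepsilon$, the independent events
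$$(\sqrt{Y_i}-\sqrt{d_i})^2\le v\quad(i\le k(v)),\qquad\sum_{i>k(v)}Y_i\le v$$
therefore imply $S\le\varepsilon/2$. By Lemma 3.1(a) and (b), their joint probability is at least
$$cv^\alpha\prod_{i\le k(v)}cq_i\sqrt{v/d_i}.$$
Apply (5) at $v$, note that $k(v)\log(1/v)\sim(1+\zeta)^{1+1/\beta}kL$, and let $\zeta\to0$. □

**Proposition 3.4.** Let $g_0$ be positive, nonincreasing and integrable on $(0,1]$. Then $\mathrm{Dir}(\alpha Q)$ has a mode-free version with $g$ proportional to $g_0$ on $(0,1]$.

**Proof.** For $1<h<2$, put $g_0(h)=\min\{g_0(1),\inf_{[1,h]}f\}$. Normalize $g_0$ to a density $g$, and take $w=g/f$. Lemma 3.2(a) gives both conditions of Definition 2.1. □

## 4. Main results

In this section $\Pi$ is a mode-free version of $\mathrm{Dir}(\alpha Q)$. We take $Q=D$, except in Proposition 4.7(ii). The posterior is
$$\Pi_n(dP)=Z_n^{-1}w(H)\,\mathcal D_n(dP),\qquad Z_n=\int w(H)\,d\mathcal D_n=\frac1{m_n}\int\Lambda_n\,d\Pi .$$
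We first show that consistency can fail only through posterior mass near $D$.

**Lemma 4.1.** For every $P_0$ there is $c>0$ such that, almost surely, $Z_n\ge cn^{-5}$ for all large $n$. Moreover, for all $\varepsilon,\eta>0$,
$$\Pi_n\{H>\eta,\ H(P,P_0)>\varepsilon\}\to0\quad\text{almost surely}.$$

**Proof.** A $\mathrm{Beta}(b_1,b_2)$ variable differs from its mean by more than $t$ with probability at most $2e^{-2(b_1+b_2)t^2}$ [12]. Also, for every $J$,
$$H(P,P_0)\le2\sum_{i\le J}|p_i-p_{0i}|+2\sum_{i>J}p_{0i}.$$
Hence $\mathcal D_n\{H(P,P_0)>\varepsilon\}$ decreases exponentially, almost surely. Since $w$ is bounded on $[\eta,2)$, the second assertion follows from the first.

Use (3) under $\mathcal D_n$. By Stirling's formula, the density of $\phi$ is at most $C\sqrt n/(\sin\phi\cos\phi)$. For $i=1,2$, the variable $p_i$ is stochastically larger than $\mathrm{Beta}(a_i,\alpha+n)$. So, uniformly in the data, the event
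$$p_1\ge n^{-2},\qquad p_2\ge n^{-2},\qquad|\phi-\phi_0|\ge n^{-1}$$
has probability $1-o(1)$.

On this event the density of $\phi$ is at most $Cn^{5/2}$, and $|\partial H/\partial\phi|\ge cn^{-2}$. The map $\phi\mapsto H$ is at most two-to-one. Thus the law of $H$, restricted to this event, has density at most $Cn^{9/2}$. The set $\{f>n^5\}$ has Lebesgue measure at most $n^{-5}$, so $\mathcal D_n\{f(H)>n^5\}\to0$.

Fix $h_2\in(H(P_0,D),2)$. Almost surely $\mathcal D_n(H\le h_2)\to1$. Since $w=g/f$ almost everywhere, we eventually have $Z_n\ge g(h_2)n^{-5}/2$. □

**Theorem 4.2.** Let $\Pi$ be a mode-free version of $\mathrm{Dir}(\alpha D)$. Then $\Pi$ is consistent at every $P_0$ of finite entropy, and the following are equivalent.

(A) $\Pi$ is consistent at every $P_0$.

(B) For every $P_0$ and $\varepsilon>0$, $\Pi_n\{|H-H(P_0,D)|>\varepsilon\}\to0$ in probability.

(C) $\displaystyle\lim_{i\to\infty}\frac{-\log G(d_i)}{\sqrt i\,\log i}=\infty$.

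The summability conditions of [13] imply that $P_0$ has finite entropy. So the consistency statement of [13] extends to all these priors, and its condition on $P_0$ can be dropped exactly when (C) holds.

The rate comes from the birthday problem. About $\sqrt x$ observations spread over $x$ points can all be distinct. On such observations, the log-likelihood of $D$ exceeds that of the Dirichlet process by an amount of order $\sqrt x\log x$. The prior cost of imitating $D$ on these points is about $-\log G(d_x)$. The main work is to show that no other configuration does better.

**Proof of Theorem 4.2.** We use three lemmas and two propositions.

**Lemma 4.3.** Take a partition of the sample space whose cells have masses $\delta_j$ under $D$ and $\pi_j$ under $P$. For $0<h\le1/16$, let
$$B=\Big\{\sum_j(\sqrt{\pi_j}-\sqrt{\delta_j})^2\le h\Big\}.$$
Let $F$ be a finite set of cells with $\delta_j\le1/16$, and let $n_j\ge1$ be integers. Then
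$$E\Big[\prod_{j\in F}\pi_j^{n_j}\,\Big|\,B\Big]\le\prod_{j\in F}(16\vee\alpha)\,\delta_j\,\{4(\delta_j\vee h)\}^{n_j-1}.$$

**Proof.** On $B$ we have $\pi_j\le4(\delta_j\vee h)\le1/4$ for $j\in F$. It therefore suffices to treat the case where all $n_j=1$.

Fix $j\in F$ and condition on $(\pi_l/(1-\pi_j))_{l\ne j}$, which is independent of $\pi_j$. Weight the prior by $\mathbf 1_B\prod_{l\in F\setminus\{j\}}\pi_l$. The conditional density of $\pi_j$ is then proportional to
$$t^{a-1}(1-t)^{b-1}\mathbf 1_I(t),\qquad a=\alpha\delta_j,\quad b=\alpha-a+|F|-1>0.$$
Here
$$I=\{t:\sqrt{t\delta_j}+r\sqrt{1-t}\ge1-h/2\}\subset[0,1/4],$$
and $r$ is fixed by the conditioning. If $I$ is nonempty, then $r\ge1/2$.

Write $t=\sin^2\psi$. Then $I$ corresponds to the part of $[0,\pi/2]$ within a fixed distance of
$$\psi_0=\arctan(\sqrt{\delta_j}/r)\le2\sqrt{\delta_j}.$$
If $0\notin I$, then $\psi\le2\psi_0$, so $t\le16\delta_j$ on $I$. If $0\in I$, then $I=[0,u]$ with $u\le1/4$. Since $(1-t)^b$ decreases and $1\le(1-t)^{-1}\le2$ on $I$, the conditional mean is at most
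$$2\,\frac{\int_0^ut^a\,dt}{\int_0^ut^{a-1}\,dt}\le a .$$
In both cases,
$$E\Big[\mathbf 1_B\prod_{l\in F}\pi_l\Big]\le(16\vee\alpha)\,\delta_j\,E\Big[\mathbf 1_B\prod_{l\in F\setminus\{j\}}\pi_l\Big].$$
Remove the cells of $F$ one at a time. □

Let $H'_x\le H'$ be the discrimination after merging $\{1,2,3\}$ into one cell and $\{i>x\}$ into another.

**Lemma 4.4.** There is a positive integer $C_0$ such that, whenever $x\ge20$ and $x^4\tau_x\le h\le x^{-4}$,
$$\Pr(H'_x\le h)\le h^{-C_0}\Pr(H'\le h).$$

**Proof.** If $H'_x\le h$, then $t=\sum_{i>x}p_i\le4h$, and therefore
$$H'\le H'_x+2\sqrt{t\tau_x}\le h(1+4/x^2).$$
Let $S'$ be the sum in (2) for the process with $\{1,2,3\}$ merged. If also $|\sqrt Y-1|\le h$, then $S'\le h(1+5/x^2)$. Hence
$$ch\Pr(H'_x\le h)\le\Pr\{S'\le h(1+5/x^2)\}.\tag{6}$$

Group the terms of $S'$ with $i>x$ into one summand. Then $S'$ is a sum of at most $x$ independent nonnegative variables $U_j$. Put $v=h/(4x)$. Each summand satisfies $\Pr(U_j\le v)\ge cv^{\alpha+1}$. For a single cell this follows from Lemma 3.1(a) and (b), with $a=\alpha d$. For the grouped summand, use Lemma 3.1(a), the bound $U_j\le\sum_{i>x}Y_i+\tau_x$, and $\tau_x\le v/2$.

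Deleting the largest summand leaves at most $(1-1/x)S'$. Moreover,
$$(1-1/x)(1+5/x^2)h+v\le h(1-1/(2x)).$$
A union bound and independence give
$$\begin{aligned}
\Pr\{S'\le h(1+5/x^2)\}&\le\sum_j\Pr\{S'-U_j\le(1-1/x)(1+5/x^2)h\}\\
&\le Cxv^{-\alpha-1}\Pr\{S'\le h(1-1/(2x))\}.
\end{aligned}$$
On the last event, $\sqrt Y\ge1-\sqrt h\ge1-1/(2x)$, so $H'\le h$ by (2). Combine this with (6). Since $x\le1/h$ and $h\le20^{-4}$, all the factors are bounded by a fixed power of $1/h$. □

Let $K_n$ be the number of distinct observations. For integers $x\ge1$, define
$$M(x)=\sum_{i>x}N_i,\qquad T(x)=\sum_{i\le x}\sqrt i\,\mathbf 1\{N_i\ge2\},\qquad V(x)=\sqrt x+T(x)+M(x).$$

**Lemma 4.5.** For every $P_0$, $n\ge2$ and $t\ge2$,
$$\mathbb P_0\{K_n>18t^2\inf_xV(x)\}\le17/t .$$

**Proof.** If $W\ge0$ and $\operatorname{Var}W\le v\,\mathbb E_0W$ with $v>0$, then
$$\mathbb P_0\{v+\mathbb E_0W>t(v+W)\}\le8/t.\tag{7}$$
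Indeed, the event is empty unless $\mathbb E_0W>tv/2$, and it implies $W<\mathbb E_0W/2$. Chebyshev's inequality gives (7).

Put $b_i=\mathbb P_0(N_i\ge1)$ and $\sigma=\sum_ib_i=\mathbb E_0K_n$. Let $y$ be the least integer with $\sum_{i\le y}b_i\ge\sigma/2$, and let $U=\#\{i\ge y:N_i\ge1\}$. Then $\mathbb E_0U\ge\sigma/2$.

A group of $\lfloor n/2\rfloor$ observations contains $i$ with probability at least $b_i/3$. Using two disjoint groups gives $\mathbb P_0(N_i\ge2)\ge b_i^2/9$. Since $b_i\le i^{-1/2}+\sqrt i\,b_i^2$, we obtain
$$\sigma/2\le2\sqrt y+9\,\mathbb E_0T(y).$$

Increasing functions of distinct multinomial counts have nonpositive covariance [7]. Thus
$$\operatorname{Var}U\le\mathbb E_0U,\qquad\operatorname{Var}T(y)\le\sqrt y\,\mathbb E_0T(y).$$
By (7) and Markov's inequality, with probability at least $1-17/t$,
$$\sigma\le2t(1+U),\qquad\sigma\le18t(\sqrt y+T(y)),\qquad K_n\le t\sigma .$$
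Finally, $V(x)\ge1+U$ for $x<y$, and $V(x)\ge\sqrt y+T(y)$ for $x\ge y$. □

**Proposition 4.6.** If $P_0$ has finite entropy, or if (C) holds, then $\Pi$ is consistent at $P_0$.

**Proof.** Lemma 4.1 settles the case $P_0=D$. Let $P_0\ne D$, and put $R_n(h)=E[\Lambda_n\mid H=h]/m_n$. By Lemma 4.1, it suffices to find $\eta,\kappa>0$ such that, with probability tending to one,
$$Z_n\Pi_n(H\le\eta)=\int_0^\eta R_n(h)g(h)\,dh\le e^{-\kappa n}.\tag{8}$$

*Step 1: a bound for the likelihood.* Choose $\kappa>0$ with
$$8\kappa<\sum_ip_{0i}\log(p_{0i}/d_i)\in(0,\infty].$$
Put $\theta=(1-e^{-\kappa})/3$ and $C_1=8\max\{1,16/\alpha\}/\theta$. Every sufficiently large $J\ge20$ satisfies
$$\sum_{i\le J}p_{0i}\log\frac{p_{0i}}{d_i}\ge8\kappa,\qquad\tau_J\le\frac1{16},\qquad(\log C_1)\sum_{i>J}p_{0i}<\kappa .$$
Given such a $J$, choose $\eta<\min(h_1,\tau_J)$ so small that $H\le\eta$ implies $p_i\le e^\kappa d_i$ for all $i\le J$.

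Consider a partition with null masses $\delta_j$ and counts $n_j$. For any $r_j\ge0$ with $\sum_jr_j\le1$, its marginal likelihood satisfies
$$\frac{\prod_j(\alpha\delta_j)^{[n_j]}}{\alpha^{[n]}}\ge(en)^{-\alpha}\prod_{n_j\ge1}\frac{\alpha\delta_j}{n_j}\,r_j^{n_j}.\tag{9}$$
This follows from $a^{[m]}\ge a(m-1)!$, $\alpha^{[n]}\le n!(en)^\alpha$ and $n!\prod_jr_j^{n_j}/n_j!\le1$.

Apply (9) to the partition into points. Take $r_i=e^{-\kappa}p_{0i}$ for $i\le J$ and $r_i=\theta\rho_i$ for $i>J$. Here the $\rho_i\ge0$ may depend on the data and on $h$, and have sum at most $3$.

In the numerator of $R_n(h)$, bound the factors with $i\le J$ using $p_i\le e^\kappa d_i$. Bound the others by Lemma 3.2(b) and Lemma 4.3. An observed point $i>J$ then contributes at most $C_1^{N_i}(d_i\vee h)^{N_i-1}\rho_i^{-N_i}$ to the ratio. By the strong law, almost surely for all large $n$,
$$C(en)^\alpha\,C_1^{M(J)}\prod_{i\le J,\ N_i\ge1}\frac{N_i}{a_i}\Big(\frac{e^{2\kappa}d_i}{p_{0i}}\Big)^{N_i}\le e^{-4\kappa n}.$$
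For these $n$, all $h\le\eta$ and all admissible $\rho$, we therefore have
$$R_n(h)\le e^{-4\kappa n}\prod_{i>J,\ N_i\ge1}(d_i\vee h)^{N_i-1}\rho_i^{-N_i}.\tag{10}$$

If $P_0$ has finite entropy, choose $J$ so that also $\sum_{i>J}p_{0i}\log(1/p_{0i})<\kappa$. With $\rho_i=p_{0i}$, the strong law and (10) give (8). From now on assume (C).

*Step 2: merging the remote points.* Put
$$u_x=2x^8\sum_{i\ge x}G(d_i).$$
Condition (C) gives
$$\frac{\log(1/u_x)}{\sqrt x\log x}\to\infty.\tag{11}$$
Choose $J$ so that also $u_x\le1$ for $x>J$. By (1), $x^8\tau_{x-1}\le u_x$.

For $h\le\eta$, let $x=x(h)$ be the least positive integer with $x^4\tau_x\le h$. Then $x>J$, because $\eta<\tau_J$. By minimality, $h\le i^4\tau_{i-1}$ for $J<i\le x$. Together with (1), this gives
$$i^4(d_i\vee h)\le u_i\quad(J<i\le x),\qquad\Pi\{x(H)=x\}\le G(x^4\tau_{x-1})\le x^{-4}u_x.\tag{12}$$
In particular $h\le x^{-4}$, so Lemma 4.4 applies. For $W=\prod_{i>J}p_i^{N_i}$ it yields
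$$E[W\mid H'\le h]\le h^{-C_0}E[W\mid H'_x\le h].$$

Let $t=\sum_{i>x}p_i$. By the merging property, the factor $E\prod_{i>x}(p_i/t)^{N_i}$ splits off from both the last expectation and $m_n$, and cancels in their ratio. We may thus repeat Step 1 with $\{i>x\}$ as a single cell, of mass $\tau_x\le h$, count $M(x)$ and weight $\rho=1$. If $M(x)\ge1$ and $\sum_{J<i\le x}\rho_i\le2$, we obtain
$$R_n(h)\le e^{-4\kappa n}\,h^{M(x)-1-C_0}\prod_{J<i\le x,\ N_i\ge1}(d_i\vee h)^{N_i-1}\rho_i^{-N_i}.\tag{13}$$

Take $\rho_i=i^{-2}$ if $J<i\le x$ and $N_i\ge2$. Take $\rho_i=1/n$ at the other observed points above $J$, and $\rho_i=0$ elsewhere. By (12), a point of the first kind contributes at most
$$\{i^4(d_i\vee h)\}^{N_i-1}\le u_i.$$
Put $M_0=2C_0+2$. Use (13) when $M(x)\ge M_0$, and (10) otherwise. Since $h\le u_x$, in both cases
$$R_n(h)\le e^{-4\kappa n}\,n^{M_0+\min(x,K_n)}\,u_x^{(M(x)-M_0)_+/2}\prod_{J<i\le x,\ N_i\ge2}u_i .$$

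*Step 3: summation over $x$.* By (12), the integral in (8) is at most $e^{-4\kappa n}n^{M_0}\sum_{x>J}x^{-4}\Delta_x$, where
$$\Delta_x=n^{\min(x,K_n)}\,u_x^{1+(M(x)-M_0)_+/2}\prod_{J<i\le x,\ N_i\ge2}u_i .$$
For $x<\sqrt n$, we have $\Delta_x\le n^{\sqrt n}$.

By (11), there is a deterministic sequence $\omega_n\to\infty$, with $\omega_n\le n^{1/8}$, such that for large $n$,
$$u_i\le n^{-\omega_n\sqrt i}\qquad\text{for all }i\ge\sqrt n.$$
The indices below $\sqrt n$ contribute at most $n^{3/4}$ to $T(x)$. Hence, for $x\ge\sqrt n$,
$$\frac{\log\Delta_x}{\log n}\le K_n-\frac{\omega_n}2V(x)+\omega_n(M_0+n^{3/4}).$$
By Lemma 4.5, $K_n\le\frac12\omega_n\inf_xV(x)$ with probability tending to one. On that event $\sup_x\Delta_x\le\exp(Cn^{7/8}\log n)$, and (8) follows. □

The converse produces samples for which the posterior reports an almost perfect fit, although the null is false.

**Proposition 4.7.** Let $\Pi$ be a mode-free version of $\mathrm{Dir}(\alpha Q)$. Assume one of the following.

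(i) $Q=D$, $\ b:=\liminf_i\dfrac{-\log G(d_i)}{\sqrt i\log i}<\infty$, and $0<\lambda<e^{-2b^2}$.

(ii) $Q$ is arbitrary, $\ \liminf_i\dfrac{\log(1/d_i)}{\log i}<2$, and $\lambda=1$.

Then every $P_0$ in an $\ell^1$-dense set admits sample sizes $n_j\to\infty$ such that
$$\liminf_j\mathbb P_0\{\Pi_{n_j}(H>\eta)\le\eta\}\ge\lambda\qquad\text{for every }\eta>0.$$

**Proof.** Since $\Pi_n(H>\eta)\le Z_n^{-1}\sup_{[\eta,2)}w$, it suffices to obtain $Z_{n_j}\ge j$ with probability at least $\lambda-o(1)$.

Let $y<x$, and let $F$ be the set of observed points in $(y,x]$. Then
$$m_n\le E\prod_{i\in F}p_i=\frac{\prod_{i\in F}\alpha q_i}{\alpha^{[|F|]}}.$$
By (1), the set $\{H\le d_x/4\}$ has $\Pi$-mass at least $G(d_x)/4$. On it, $p_i\ge d_i/4$ for all $i\le x$. Thus, if no observation exceeds $x$,
$$Z_n\ge\Phi:=\frac{G(d_x)}4\Big(\frac{d_y}4\Big)^n\,\frac{\alpha^{[|F|]}}{\alpha^{|F|}}\prod_{i\in F}\frac{d_i^{N_i}}{q_i}.\tag{14}$$

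Fix $y$ and $t\in(0,1)$. Suppose that, within $(y,x]$, the sampling distribution has mass $t$, spread uniformly over a block $B$. Let $K$ be the number of observations in $B$. We choose $B$ and $n$ so that, along a sequence $x\to\infty$, $\Phi$ tends to infinity on events whose probability tends to $\lambda$.

In case (i), let $x$ run along a sequence realizing $b$. Define $A>0$ by $e^{-A^2/2}=\lambda$, so that $A>2b$. Take $B=(y,x]$ and $n=\lceil A\sqrt x/t\rceil$. Then $K/\sqrt x\to A$ in probability, and the $K$ observations are distinct with probability tending to $e^{-A^2/2}$. When they are distinct, the last product in (14) equals one. Since $n=O(\sqrt x)$,
$$\log\Phi=(A/2-b+o(1))\sqrt x\log x .$$

In case (ii), let $x$ run along a sequence with $d_x\ge x^{-s}$, where $1<s<2$. Fix $0<\zeta<2-s$, and take
$$B=\{i\in(y,x]:q_i\le2/x\},\qquad n=\lceil x^{1-\zeta}/t\rceil .$$
For large $x$ we have $|B|\ge x/3$, so the expected number of tied pairs in $B$ is $O(x^{1-2\zeta})$. Hence $|F|\sim K\sim x^{1-\zeta}$ in probability. Using $G(d_x)\ge d_x/2$, we get
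$$\log\Phi\ge(2-\zeta-s+o(1))\,x^{1-\zeta}\log x .$$

It remains to assemble the blocks. Take any distribution $P_*$ supported on a finite set $\{1,\dots,x_0\}$, any $\delta\in(0,1)$, and $n_0=1$. At stage $j\ge1$, put $t_j=\delta2^{-j}/n_{j-1}$. Apply the preceding construction with $y=x_{j-1}$ and $t=t_j$. It gives $x_j$, a block $B_j$ and a sample size $n_j>n_{j-1}$ for which $\Phi\ge j$ with probability at least $\lambda-1/j$. This probability does not depend on how the mass outside $(x_{j-1},x_j]$ is placed. Set
$$P_0=\Big(1-\sum_jt_j\Big)P_*+\sum_jt_j\,\mathrm{Unif}(B_j).$$
The probability that one of the first $n_j$ observations exceeds $x_j$ is at most $n_j\sum_{l>j}t_l\le2^{-j}$. By (14),
$$\mathbb P_0(Z_{n_j}\ge j)\ge\lambda-1/j-2^{-j}.$$
Finally, $\|P_0-P_*\|_1\le2\delta$, which proves density. □

Proposition 4.6 gives the finite entropy assertion and (C)⇒(A). The triangle inequality gives (A)⇒(B). If (C) fails, Proposition 4.7(i) supplies a distribution $P_0\ne D$ at which (B) fails. This completes the proof of Theorem 4.2. □

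**Corollary 4.8.** $\mathrm{Dir}(\alpha D)$ has a mode-free version that is consistent at every $P_0$ if and only if
$$\frac{\log(1/d_i)}{\sqrt i\,\log i}\to\infty .$$
In that case, every mode-free version with bounded $g$ is consistent at every $P_0$.

**Proof.** We have $d_i/2\le G(d_i)\le d_i\sup g$. Versions with bounded $g$ exist by Proposition 3.4. Apply Theorem 4.2. □

## 5. Study of examples

**5.1. Poisson null.** Let $D$ be a Poisson distribution, such as the $\mathrm{Pois}(5)$ of [13], and put $L=\log(1/\varepsilon)$. Here $\log(1/d_i)\sim i\log i$ and $k(\varepsilon)\sim L/\log L$. For $\mathrm{Dir}(\alpha D)$, Theorem 3.3 gives
$$\log\Pr(H\le\varepsilon)\sim-\frac34\,\frac{L^2}{\log L},$$
whatever the value of $\alpha$. The best constant over all Dirichlet processes is $1/4$, attained by a base distribution with polynomial tails. The posterior is also a Dirichlet process, so its density for $H$ vanishes at zero for every sample, even when the null is true.

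Much more mass can be placed near the null without losing consistency. For any $D$, we have $G(\varepsilon)\le G(d_{k(\varepsilon)})$ and $k(d_i)\ge i$. So (C) is equivalent to
$$\frac{-\log G(\varepsilon)}{\sqrt{k(\varepsilon)}\,\log k(\varepsilon)}\to\infty\qquad(\varepsilon\to0).$$
In the Poisson case, a mode-free version of $\mathrm{Dir}(\alpha D)$ is therefore consistent everywhere exactly when
$$\frac{-\log\Pi(H\le\varepsilon)}{\sqrt{L\log L}}\to\infty .$$
For example, if $G(\varepsilon)$ is proportional to $\exp(-L^r)$ near zero, with $0<r\le1$, this holds if and only if $r>1/2$.

**5.2. Heavier tails.** Geometric and negative binomial nulls satisfy the condition of Corollary 4.8. The null $d_i\propto\exp(-i^\beta)$ satisfies it exactly when $\beta>1/2$.

For $0<\beta\le1/2$, every mode-free version of $\mathrm{Dir}(\alpha D)$ has $b=0$ in Proposition 4.7(i). Given $\lambda<1$, one can then choose $P_0$ with $H(P_0,D)$ arbitrarily close to $2$, for which the posterior of $H$ concentrates at $0$ along a subsequence with asymptotic probability at least $\lambda$.

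For a Zipf null $d_i\propto i^{-s}$ with $1<s<2$, changing the base distribution does not help. By Proposition 4.7(ii), every mode-free version of every Dirichlet process is inconsistent at some $P_0$.

## 6. Conclusion and extension

For a null with infinite support, no choice of Dirichlet parameters gives the Hellinger discrimination a nonincreasing prior density. Reweighting the process centred at the null, as in Definition 2.1, does give one, and preserves consistency at distributions of finite entropy. It preserves consistency at all distributions exactly under condition (C).

Several questions are left open. The criterion concerns convergence in probability, and its almost sure counterpart may differ. For base distributions other than $D$, we have proved only the obstruction in Proposition 4.7(ii). We have not treated a random concentration parameter, or reweighting by the distance to a composite null.
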